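# Bag Determinacy of Boolean Conjunctive Queries. A Short Proof.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwiecień, Marcinkowski and Ostropolski-Nalewaja showed that it is decidable whether a finite set of boolean conjunctive queries determines another such query under bag semantics. Their criterion is a test of linear dependence. The hard part of their proof is to find a counterexample when the test fails.

We give a short, self-contained proof of their theorem. The counterexample is built directly, from one inclusion–exclusion count and one difference of squares. The proof works over every relational schema, including those with nullary relations.

## 1 Introduction

### 1.1 The context

Under bag semantics, a boolean conjunctive query (CQ) $v$, applied to a finite structure $D$, returns the number $v(D)$ of its satisfying assignments. We want to know when some of these numbers fix another one.

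**Definition 1.** A finite set $V_0$ of boolean CQs (the *views*) *determines* a boolean CQ $q$ if, for all finite structures $D,D'$,

$$\big(\forall v\in V_0\;\; v(D)=v(D')\big)\;\Longrightarrow\; q(D)=q(D').$$

Questions about such counts have been known to be difficult since the work of Chaudhuri and Vardi [1]. Determinacy was studied by Kwiecień, Marcinkowski and Ostropolski-Nalewaja [2]. They found it undecidable for unions of boolean CQs. Without unions the situation is better, and this is their main result:

**Theorem 1** ([2, Theorem 3]). *There is an algorithm which, given a finite set $V_0$ of boolean CQs and a boolean CQ $q$, decides whether $V_0$ determines $q$ under bag semantics.*

### 1.2 Our contribution

We give a simpler proof of Theorem 1, and of the characterisation of determinacy behind it. The other results of [2], on unions and on path queries, are not considered here.

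Our proof rests on the following statement (Lemma 7). Take pairwise non-isomorphic connected structures $w_1,\dots,w_k$, each with a homomorphism to $q$. Then the ratios $w_i(D)/w_i(D')$ can be given **any** positive rational values, with $D$ and $D'$ both homomorphically equivalent to $q$.

This is more than Theorem 1 needs, but it suits an induction. We set the ratios one at a time, from the smallest $w_i$ to the largest. Setting one of them may disturb the later ones, and this does no harm, because each can still be moved to any value when its turn comes.

### 1.3 The tools. And earlier work.

The counterexample in [2, Sections 5–7] is found in two stages.

- First comes a nonsingular matrix of homomorphism counts. It is obtained from the theorem, quoted there without proof, that a structure is identified by the numbers of its homomorphisms into other structures. A radix encoding and a Vandermonde argument follow.
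- Then one takes a rational interior point of the cone spanned by the columns of that matrix. The point is perturbed, continuity keeps it in the cone, and denominators are cleared to return to structures.

We need neither stage. Both are replaced by the three steps of Section 5, which use no matrix, no topology and no identification theorem.

We do keep the outer frame of [2]. The span criterion and its easy direction come from there. So do the use of sums and products, the idea of aiming at ratios $t^{z_i}$ with $z$ orthogonal to the views, and the idea of making irrelevant views vanish by using structures that map to $q$. The closest later work we know is by Seppelt [3, Theorem 29], who generalises the criterion to possibly infinite families of graphs with finitely many connected components up to isomorphism.

The counting rules in Section 2 are classical, as is the inclusion–exclusion argument in Step 1 of Section 5; see Lovász [4] and [5, Chapter 5]. A graph version of the signed sum from Step 1 is used, for a different purpose, in [6, Equation (12)]. What we believe to be new is the way Steps 2 and 3 turn this sum into exactly prescribed ratios. No result from these papers is assumed below.

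## 2 Preliminaries

### 2.1 Structures and queries

Our setting is that of [2]. A *structure* $D$ is a finite set of facts $R(a_1,\dots,a_n)$, with $n\ge 0$, over a relational schema. Its *elements* are the constants that occur in its facts. Its *size* is the number of its elements plus the number of its facts.

A *homomorphism* $h$ from $A$ to $B$ maps elements of $A$ to elements of $B$ so that facts go to facts. By $h(A)\subseteq B$ we mean the set of images of the facts of $A$. We write $A\to B$ if a homomorphism exists.

A boolean CQ $v$ is an existentially quantified conjunction of relational atoms over variables. We regard it as the structure whose facts are these atoms. Then $v(D)$ is the number of homomorphisms from $v$ to $D$.

A structure is *connected* if it is nonempty, has no nullary facts, and cannot be split into two nonempty sets of facts with no common element. So every structure consists of its connected components together with its nullary facts.

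### 2.2 Sums and products

The *sum* $A+B$ is the union of $A$ and $B$ after their elements have been renamed apart. The *product* $A\times B$ consists of the facts $R((a_1,b_1),\dots,(a_n,b_n))$ such that $R(a_1,\dots,a_n)\in A$ and $R(b_1,\dots,b_n)\in B$. For an integer $m\ge1$, we write $mA$ and $A^m$ for the sum and the product of $m$ copies of $A$.

**Fact 2.**

1. *If $u$ is connected, then $u(A+B)=u(A)+u(B)$.*
2. *For every $u$ we have $u(A\times B)=u(A)\,u(B)$.*
3. *If $D$ contains the nullary facts of $v$, then $v(D)$ is the product of the numbers $u(D)$ over the connected components $u$ of $v$.*

*Proof.* The image of a connected structure lies in exactly one summand. A homomorphism into a product is a pair of homomorphisms into the factors. Different components are mapped independently. ∎

## 3 The criterion. Proof of Theorem 1.

Fix $V_0$ and $q$ for the remainder of the paper.

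**Definition 3.** Put $V=\{v\in V_0 : v\to q\}$. Let $w_1,\dots,w_k$ list the connected components of the queries in $V\cup\{q\}$, one from each isomorphism class, **in order of nondecreasing size**. For $v\in V\cup\{q\}$, let $\vec v\in\mathbb N^k$ be the vector whose $i$-th coordinate counts the components of $v$ isomorphic to $w_i$.

Every $v\in V$ and every $w_i$ maps to $q$. So all of them are positive on any structure on which $q$ is positive. Fact 2(3) now gives:

**Observation 4.** *Suppose that $q(D)>0$ and $q(D')>0$, and define $z\in\mathbb R^k$ by $w_i(D)/w_i(D')=2^{z_i}$. Then, for every $v\in V\cup\{q\}$,*

$$v(D)/v(D')=2^{\langle \vec v,z\rangle}.$$

*In particular, $v(D)=v(D')$ exactly when $\vec v$ is orthogonal to $z$.*

**Lemma 5 (Main Lemma).** *$V_0$ determines $q$ if and only if both of the following hold:*

*(a) $\vec q$ lies in the rational linear span of $\{\vec v : v\in V\}$;*

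*(b) every nullary fact of $q$ belongs to some $v\in V$.*

Condition (a) is the criterion of [2, Lemma 31]. Condition (b) is vacuous unless the schema has nullary relations. They need a separate clause because Fact 2(1) fails for a nullary fact.

**Theorem 1 follows at once.** The set $V$, the list $w_1,\dots,w_k$ and the vectors can be computed by exhaustive search for homomorphisms and isomorphisms. Then (a) is checked by Gaussian elimination, and (b) by inspection.

**Example 6.** Let $w_1=\{R(x,y)\}$ and $w_2=\{R(x,y),R(y,y')\}$. Take $q=w_2$ and the single view $v=w_1+w_2$. Then $\vec q=(0,1)$ and $\vec v=(1,1)$, so (a) fails. For a counterexample, it is enough to double the answer to $w_1$ while halving the answer to $w_2$. We will do this in Example 8.

## 4 Proof of Lemma 5

### 4.1 The (⇐) direction

Assume (a) and (b), and let $D,D'$ agree on all the views. If $q$ is zero on both, we are done. So, by symmetry, suppose that $q(D)>0$. Then $v(D')=v(D)>0$ for every $v\in V$.

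By (a), each component of $q$ is isomorphic to a component of some $v\in V$, and so it maps to $D'$. By (b), the nullary facts of $q$ are in $D'$. Hence $q(D')>0$, and Observation 4 applies. Its vector $z$ is orthogonal to $\vec v$ for all $v\in V$, and therefore, by (a), to $\vec q$. Thus $q(D)=q(D')$.

### 4.2 The (⇒) direction

We assume that (a) or (b) fails, and look for a counterexample $D,D'$. Both structures will map to $q$. Every view in $V_0\setminus V$ is then zero on both, so only the views in $V$ need attention.

Suppose that (b) fails for a nullary fact $H$. Take $D=q$ and $D'=q\setminus\{H\}$. No view in $V$ mentions $H$, so the views agree, while $q(D)>0=q(D')$.

For the failure of (a), we work in the class

$$\mathcal K=\{D : q\to D \text{ and } D\to q\}.$$

It contains $q$ and is closed under sums and products. Every $w_i$ is positive on all its members.

**Lemma 7.** *For all positive rationals $r_1,\dots,r_k$ there are $D,D'\in\mathcal K$ such that $w_i(D)/w_i(D')=r_i$ for every $i$.*

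We prove this lemma in Section 5. Suppose now that (a) fails. Then some rational vector $z$ is orthogonal to $\vec v$ for all $v\in V$, but not to $\vec q$. After scaling, $z\in\mathbb Z^k$. Apply Lemma 7 with $r_i=2^{z_i}$. By Observation 4, the resulting $D$ and $D'$ agree on every $v\in V$ and disagree on $q$. ∎

## 5 Proof of Lemma 7

In Steps 1 and 2 an index $j\in\{1,\dots,k\}$ is fixed. Call a pair $A,B\in\mathcal K$ *balanced* if $w_i(A)=w_i(B)$ for all $i<j$.

**Step 1.** *There is a balanced pair $A,B$ with $w_j(A)>w_j(B)$.*

With $F$ ranging over sets of facts, put

$$A=q+\sum_{F\subseteq w_j,\ |F|\text{ even}}(w_j\setminus F),\qquad\quad B=q+\sum_{F\subseteq w_j,\ |F|\text{ odd}}(w_j\setminus F).$$

Both structures are in $\mathcal K$, because $w_j\to q$. A homomorphism from $w_i$ to $w_j\setminus F$ is just a homomorphism $h$ from $w_i$ to $w_j$ such that $h(w_i)$ is disjoint from $F$. So, by Fact 2(1),

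$$w_i(A)-w_i(B)=\sum_{h:\,w_i\to w_j}\ \ \sum_{F\subseteq w_j\setminus h(w_i)}(-1)^{|F|}=\big|\{h: h(w_i)=w_j\}\big|,$$

since a nonempty set has as many even subsets as odd ones.

For $i=j$ the identity is counted, so the difference is positive. For $i<j$ nothing is counted. Indeed, such an $h$ would be onto both on facts and on elements. As the size of $w_i$ is at most that of $w_j$, it would be bijective on both, and hence an isomorphism.

**Step 2.** *For all positive integers $c,d$ there is a balanced pair $X,X'$ with $w_j(X)/w_j(X')=c/d$.*

Take $A,B$ from Step 1, and write $\alpha=w_j(A)$ and $\beta=w_j(B)$, so that $\alpha>\beta>0$. Replacing $A,B$ by $A^n,B^n$ keeps the pair balanced and raises $\alpha/\beta$ to the $n$-th power. So we may assume that $\alpha/\beta$ exceeds both $c/d$ and $d/c$. Then

$$a=c\alpha-d\beta\qquad\text{and}\qquad b=d\alpha-c\beta$$

are positive integers. Put $X=aA+bB$ and $X'=bA+aB$. This pair is balanced, since for $i<j$ the query $w_i$ returns $(a+b)\,w_i(A)$ on both structures. And

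$$\frac{w_j(X)}{w_j(X')}=\frac{a\alpha+b\beta}{b\alpha+a\beta}=\frac{c\,(\alpha^2-\beta^2)}{d\,(\alpha^2-\beta^2)}=\frac cd .$$

**Step 3.** *The ratios can be set one after another.*

Start with $D=D'=q$. For $j=1,\dots,k$ in turn, use Step 2 to get a pair $X,X'$, balanced for this $j$, with

$$\frac{w_j(X)}{w_j(X')}=r_j\cdot\frac{w_j(D')}{w_j(D)},$$

and replace $D,D'$ by $D\times X,\ D'\times X'$. The new structures are in $\mathcal K$. By Fact 2(2), the $j$-th ratio becomes $r_j$ and the earlier ratios do not change. After round $k$ all the ratios are as required.

Lemma 7 is proved, and with it Lemma 5 and Theorem 1. ∎

**Example 8.** In Example 6 we wanted the ratios $(2,\tfrac12)$. The pair $2q,\,q$ has ratios $(2,2)$, so it remains to correct the second one by $c/d=1/4$.

For $j=2$, Step 1 gives $A=2w_2$ and $B=w_2+2w_1$. The answers to $(w_1,w_2)$ on these structures are $(4,2)$ and $(4,1)$. In Step 2 we take $n=3$, which gives $\alpha=8$, $\beta=1$, $a=4$ and $b=31$. So

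$$D=2q\times(4A^3+31B^3),\qquad D'=q\times(31A^3+4B^3).$$

The answers to $(w_1,w_2)$ are now $(8960,126)$ and $(4480,252)$. The view $w_1+w_2$ returns $1128960$ on both structures, while $q$ returns $126$ on one and $252$ on the other.
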